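# On Exactly Solving Positive Definite Limited Memory Trust-Region Subproblems in the Infinity Norm

Claude

*Autonomous unpublished manuscript*

**Abstract** Efficient limited memory trust-region methods use norms that are compatible with the eigenvectors of the model Hessian. The $l_\infty$ norm and simple bounds lack this property. We show that, for positive definite models, they nevertheless have little effect on the leading term of the cost. Let the model Hessian be a positive definite $n\times n$ matrix, given as a positive diagonal matrix plus $VWV^T$. Here $V$ has $r$ columns, and the symmetric matrix $W$ may be indefinite, as in L-BFGS. For every fixed $\epsilon>0$, we give a randomized algorithm that minimizes the model exactly over any box in an expected

$$O\big(r^{1+\epsilon}\,n\,\min\{r,\log\log n\}\big)+2^{r^{O(1)}}$$

operations of exact real arithmetic. The matrix $V$ alone has $rn$ entries, and the bound does not depend on conditioning. The same technique solves linear programs with $d$ variables and $n$ constraints in an expected $O(d^{1+\epsilon}n)+2^{d^{O(1)}}$ operations, which lowers the leading term $d^2n$ of Clarkson's algorithm. The results are asymptotic. They use fast matrix multiplication, and the first term dominates only when $n$ is exponentially large in a power of $r$ or $d$.

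**Keywords:** Limited Memory Methods; Trust-Region Subproblem; Bound Constraints; Linear Programming; Randomized Algorithms.

**Mathematics Subject Classification:** 90C20, 90C53, 90C05, 90C60.

## 1 Introduction

Suppose that a smooth function of many variables is minimized by a trust-region method [10], with or without simple bounds on the variables. If the trust region is a ball in the $l_\infty$ norm, its intersection with the bounds is a box. The trial step is then defined by

$$\min_{l\le s\le u}\ g^Ts+\tfrac12 s^TBs\equiv q(s),\tag{1}$$

where $g,l,u\in R^n$ and $l\le u$. Limited memory quasi-Newton updates supply $B$ in the compact form [5]

$$B=D+VWV^T,\qquad D=\mathrm{diag}(\delta_1,\dots,\delta_n)\succ0,\quad V\in R^{n\times r},\quad W=W^T,\tag{2}$$

with $r\ll n$. For L-BFGS with $m$ stored pairs, $r=2m$, and $B$ is positive definite although $W$ is indefinite. We assume throughout that $B\succ0$.

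Burdakov, Gong, Zikrin and Yuan [3] showed that a limited memory trust-region iteration can have the same leading cost, $4mn$, as a line-search iteration. Their method uses an implicit eigenvalue decomposition of $B$. It applies to the Euclidean norm and to two shape-changing norms aligned with the eigenvectors. It does not separate the constraints of (1), and they name bound constraints as a direction for further work. This raises the question of whether (1) can be solved at a cost close to $rn$.

The usual approaches give up either exactness or a good dependence on $r$. The L-BFGS-B method [4] selects a face of the box by a projected gradient search, and in general does not solve (1). Becker, Fadili and Ochs [1] reduce such problems to small nonlinear systems, which are solved exactly in rank one and iteratively in higher rank; see also [11].

The multidimensional search of Megiddo [19], applied to quadratic programs in [20], is exact and linear in $n$ for fixed $r$. Its factor in front of $n$ is at least exponential in $r$. Interior point methods for tall or low-rank problems [2, 14] are nearly linear in $n$ and polynomial in $r$, so they are preferable when $r$ is large. Their bounds contain powers of $\log n$ and depend on the accuracy and on the magnitude of the data.

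For linear programs with $d$ variables, Clarkson [9] obtained a data-independent bound with leading term $d^2n$. Later work reduced the additive term; see the account in [7]. To our knowledge, the leading term has not been improved in the real-number model.

Our aim is to bring the leading term close to the input size for both problems. Theorem 9 solves (1) exactly in an expected

$$O\big(r^{1+\epsilon}\,n\,\min\{r,\log\log n\}\big)+2^{r^{O(1)}}\tag{3}$$

operations. Theorem 11 gives $O(d^{1+\epsilon}n)+2^{d^{O(1)}}$ for linear programming.

The main tool is a partition of the variables into classes. For any value of an $r$-dimensional multiplier, most variables belong to classes that lie entirely at the lower bounds, entirely at the upper bounds, or entirely in between. Partitions of this kind, and the reweighting used to construct them, come from geometric range searching [18]. We also use random sampling for point location [8, 21], the prisms of vertical decompositions [12], and the sample compression argument [15]. Our recursion on a few sampled cells is in the spirit of Chan [6].

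Two ingredients are new. One is a recursion over blocks of coordinates, which locates a vector at an amortized cost of $O(r^{1+\epsilon})$. The other is a test that discards cells even when $W$ is indefinite, in which case the natural problem in $r$ variables is not a convex minimization.

Section 2 gives the low-dimensional form of (1). Point location is treated in Section 3, and the partition in Section 4. The algorithm is stated in Section 5 and analyzed in Section 6. Sections 7 and 8 concern L-BFGS and linear programming, and Section 9 concludes.

We count arithmetic operations, comparisons, memory accesses and random draws on a real random access machine at unit cost. Randomness affects only the running time. Logarithms are binary, $r,d\ge2$, and $0<\epsilon\le1$. In (3), $n\ge4$. All hidden constants, including those in exponents, depend only on $\epsilon$.

## 2 Low-dimensional form of the subproblem

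### 2.1 A fixed point equation

Let $v_i^T$ be row $i$ of $V$. For $z\in R^r$, let $s_i(z)$ be the projection of $-(g_i+v_i^Tz)/\delta_i$ onto $[l_i,u_i]$. For a set $E$ of variables, put

$$\varphi_E(z)=\sum_{i\in E}v_is_i(z),\qquad G_E=\sum_{i\in E}v_iv_i^T/\delta_i .$$

We omit the subscript when $E$ contains all variables. Projection onto an interval is nondecreasing and nonexpansive, so

$$\delta_i\sigma_i^2\le-\sigma_i\,v_i^T(z-y),\qquad\text{where }\sigma_i=s_i(z)-s_i(y).\tag{4}$$

Part (a) of the following lemma is the reduction used in [1].

**Lemma 1**

*(a) The equation $z=W\varphi(z)$ has a unique solution $z^*$, and $s(z^*)$ solves (1).*

*(b) A matrix of the form (2) is positive definite if and only if $I+G^{1/2}WG^{1/2}\succ0$.*

*(c) For all $E$, $y$ and $z$, there is $p\in R^r$ such that*

$$\varphi_E(z)-\varphi_E(y)=G_Ep,\qquad p^TG_E(p+z-y)\le0 .$$

*Proof.* The optimality conditions of (1) read $s=s(WV^Ts)$. Their solutions correspond one to one, through $z=WV^Ts$, to the solutions of $z=W\varphi(z)$. Strict convexity gives (a).

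The symmetric matrices $D^{-1/2}VWV^TD^{-1/2}$ and $G^{1/2}WG^{1/2}$ both have the same nonzero eigenvalues as $WG$. This gives (b).

For (c), let $p$ minimize $\sum_{i\in E}\delta_i(\sigma_i-v_i^Tp/\delta_i)^2$. Then $G_Ep=\sum_{i\in E}v_i\sigma_i$ and $p^TG_Ep\le\sum_{i\in E}\delta_i\sigma_i^2$. By (4), the last sum is at most $-p^TG_E(z-y)$. $\square$

The formula for $s_i(z)$ is selected by the signs of

$$v_i^Tz+g_i+\delta_il_i\qquad\text{and}\qquad v_i^Tz+g_i+\delta_iu_i .\tag{5}$$

These $2n$ affine functions have at most $(4n+1)^r$ sign patterns, where signs take the values $-,0,+$. For each pattern, $z=W\varphi(z)$ becomes a linear system with matrix $I+WG_E$, where $E$ is the set of free variables. This matrix is nonsingular, by (b) applied to a principal submatrix of $B$. Enumerating the patterns and checking each candidate therefore finds $z^*$ in $(2n)^{r^{O(1)}}$ operations. We use enumeration for small instances.

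### 2.2 Compressing a set of variables

We need the following theorem of Lotti and Romani [16]. For every $\gamma>0$ there is an integer $\kappa$ such that a matrix product with dimensions $N,N,N^\kappa$, in any order, can be computed in $O(N^{\kappa+1+\gamma})$ operations. By cutting the long dimension into pieces, a product with dimensions $N,N,M$ costs

$$O(N^{1+\gamma}M)+N^{O(1)}.\tag{6}$$

To give variable $i$ a *weight* $\omega>0$ means to multiply $v_i$, $g_i$ and $\delta_i$ by $\omega$. This leaves $s_i(z)$ unchanged. It multiplies by $\omega$ the *moments*

$$\mu_i=\big(v_iv_i^T/\delta_i,\ \ g_iv_i/\delta_i,\ \ l_iv_i,\ \ u_iv_i\big).$$

A *core* of a set $C$ of variables is a weighted subset with at most $16r^2$ members and the same sum of moments as $C$. We compute it by the halving method of [17].

**Lemma 2** *A core of $C$ can be found in $O(r^{1+\epsilon}|C|)+r^{O(1)}$ operations.*

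*Proof.* Suppose that the current weighted set has $M>16r^2$ members. Split it into $16r^2$ groups of nearly equal size. The sum of moments of a group is a matrix product, so by (6) all these sums cost $O(r^{1+\epsilon}M)+r^{O(1)}$.

The moments have at most $4r^2$ entries. By Carathéodory's theorem, their total is a positive combination of at most $4r^2$ group sums, which can be found by elimination in $r^{O(1)}$ operations. Keep these groups and multiply their weights by the coefficients. At most $M/2$ members remain. Repeating this step gives the bound, since $r^{O(1)}\log|C|\le|C|+r^{O(1)}$. $\square$

## 3 Locating many vectors at once

Given many vectors $a\in R^d$ and a weighted finite set $X\subset R^d$, we wish to determine most of the signs of $a^Tx$, $x\in X$. We first describe a procedure for one vector $a$. After a positive scaling, we may assume $a\in[-1,1]^d$.

### 3.1 Prisms

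A *form* is an affine function of $\xi\in R^d$. A *block* is a set of coordinates $I=\{i+1,\dots,j\}$. A *prism* $P$ on $I$ consists of forms $\alpha_t,\beta_t$, $t\in I$, called its *walls*. Both $\alpha_t$ and $\beta_t$ depend only on $\xi_1,\dots,\xi_t$. The coefficient of $\xi_t$ is $+1$ in $\alpha_t$ and $-1$ in $\beta_t$. The forms $\alpha_t+\beta_t$ are the *widths* of $P$. The *cube* is the prism with walls $1\pm\xi_t$.

The *reduction* $\rho_P\psi$ of a form $\psi$ in $\xi_1,\dots,\xi_j$ is defined as follows. For $t=j,j-1,\dots,i+1$, let $c$ be the current coefficient of $\xi_t$. Subtract $c\alpha_t$ if $c\ge0$, and subtract $|c|\beta_t$ otherwise. The result depends only on $\xi_1,\dots,\xi_i$, and

$$\psi=\rho_P\psi+\text{a nonnegative combination of the walls}.\tag{7}$$

We say that $P$ *certifies* $\psi$ if $(\rho_P\psi)(a)\ge0$. We say that $P$ *fits* $a$ if its walls are nonnegative at $a$ and it certifies its own widths. The cube fits $a$.

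**Lemma 3** *Let $P$ and $P'$ be prisms on $I$ that fit $a$. If $P'$ certifies the walls of $P$, then it certifies every form that $P$ certifies.*

*Proof.* Let $P(a)$ be the set of $\xi\in R^j$ that agree with $a$ in the first $i$ coordinates and at which all walls of $P$ are nonnegative. We claim that

$$\min_{\xi\in P(a)}\psi(\xi)=(\rho_P\psi)(a).\tag{8}$$

The inequality $\ge$ follows from (7). For equality, choose $\xi_{i+1},\dots,\xi_j$ in this order, so that the wall selected at coordinate $t$ in the reduction of $\psi$ vanishes. The other wall at $t$ then equals the width at $t$. By (7), this width is its own reduction plus a nonnegative combination of walls of smaller index. It is nonnegative by induction, because $P$ fits $a$. Thus $\xi\in P(a)$ and $\psi(\xi)=(\rho_P\psi)(a)$.

The hypothesis and (8), applied to $P'$, give $P'(a)\subseteq P(a)$. A second application of (8) finishes the proof. $\square$

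### 3.2 Recursion over blocks of coordinates

Fix an integer $\bar\nu\ge3/\epsilon$, and put $\gamma=1/\bar\nu$. By appending zero coordinates, which increases $d$ by a bounded factor, we may assume that $d=k^{\bar\nu}$ for an integer $k\ge2$. For $0\le\nu\le\bar\nu$, put

$$c_\nu=2(k\ell)^\nu,\qquad N_\nu=(\bar\nu+5)\,\ell\,c_\nu ,$$

where the positive integer $\ell=O(\log k)$ is chosen so that $2N_{\bar\nu}<2^\ell$.

A call at level $\nu$ of the following procedure receives a block $I=\{i+1,\dots,j\}$ of size $k^\nu$. It also receives a list $\mathcal F$ of forms in $\xi_1,\dots,\xi_j$ that are nonnegative at $a$.

---

**Procedure** Locate$(I,\mathcal F)$

1. If $I=\{t\}$, append $1\pm\xi_t$ to $\mathcal F$. Divide each form that involves $\xi_t$ by the modulus of its coefficient of $\xi_t$. Among the forms with coefficient $+1$, take as $\alpha_t$ one with the least value at $a$. Choose $\beta_t$ likewise among those with coefficient $-1$. Return this prism.
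2. Otherwise split $I$ into $k$ consecutive blocks of equal size. For each such block $I'$, from the last to the first:
   - (a) Let $P'$ be the cube on $I'$.
   - (b) Repeat $\ell$ times. Let $\mathcal U$ consist of the entries of $\mathcal F$ that $P'$ does not certify. Draw $N_{\nu-1}$ independent uniform samples from $\mathcal U$, or none if it is empty. Call Locate on $I'$ with these samples and the walls of $P'$, and replace $P'$ by the result.
   - (c) If some entry of $\mathcal F$ is still uncertified, abort the whole computation. Otherwise append the widths of $P'$ to $\mathcal F$, and replace every entry $\psi$ by $\rho_{P'}\psi$.
3. Return the union of the $k$ final prisms.

---

Unless it aborts, Locate returns a prism that fits $a$ and certifies all of $\mathcal F$. In Step 1, this follows from the choice of least values. In Step 2, reduction by the union is the composition of the $k$ reductions. The list stays nonnegative at $a$, and at the end it contains the reductions of all input forms and all widths.

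Let $\pi$ be a probability distribution on $X$. A *trial* consists of the following steps. Draw $N_{\bar\nu}$ independent vectors $x$ from $\pi$. For each of them, take one of the forms $\pm x^T\xi$ that is nonnegative at $a$. Call Locate on $\{1,\dots,d\}$ with these forms, and test the signs at $a$ of the walls of the resulting prism $P$. Every list at level $\nu$ has at most $2N_\nu$ entries.

The reductions $\rho_P(\pm x^T\xi)$ are constants. The trial *resolves* $x\in X$ if one of them is nonnegative. By (7), the sign of $a^Tx$ is then determined by $P$ and by the signs of its walls. An aborted trial resolves nothing.

**Lemma 4** *For every $a$ and $\pi$, the expected $\pi$-weight left unresolved by a trial is at most $3/4$.*

*Proof.* We first show that each output is determined by a few input forms. A *recipe* of level $\nu$ is a rule, independent of $a$, that builds a prism on a given block from $c_\nu$ forms. It may ignore some arguments and may be undefined for some inputs. We claim that there is a fixed set of

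$$R_\nu\le2^{(\nu+1)\ell c_\nu}\tag{9}$$

recipes such that every output at level $\nu$ is obtained by applying one of them to entries of the input list.

At level 0, four recipes suffice, since each wall is either a normalized input form or a wall of the cube.

A call at level $\nu\ge1$ makes $k\ell$ calls at level $\nu-1$. Their recipes have $c_\nu$ arguments in all. Each argument is one of the following:

- an input form, reduced by the prisms already finished;
- a specified width of a finished prism, reduced in the same way;
- a specified wall of the current prism $P'$.

Counting the first item as one possibility, there are at most $1+k^\nu+2k^{\nu-1}<2^\ell$ possibilities per argument. These choices, the $k\ell$ recipes, and at most $c_\nu$ input forms determine all the prisms in chronological order. Thus $R_\nu\le R_{\nu-1}^{k\ell}2^{\ell c_\nu}$, which proves (9).

Say that a call in Step 2(b) is *bad* if it returns a prism that leaves more than half of $\mathcal U$ uncertified. The top call is bad if it returns a prism that leaves weight more than $1/2$ unresolved.

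Consider a call at level $\nu$, and condition on everything that precedes its sample. Fix a recipe and the positions of its arguments in the list. For the top call, fix also the signs $\pm$ of these arguments. There are at most $2^{(\nu+2)\ell c_\nu+c_\nu}$ such choices. Given the samples in the selected positions, the prism is determined, and at least $N_\nu-c_\nu$ other samples remain independent. A returned prism certifies, or resolves, all the samples. Hence the call is bad with probability at most

$$2^{(\nu+2)\ell c_\nu+c_\nu}\,2^{-(N_\nu-c_\nu)}\le2^{-\ell c_\nu}\le2^{-2\ell}.$$

A trial has at most $c_{\bar\nu}<2^\ell$ calls. With probability at least $1-2^{-\ell}\ge3/4$, none is bad.

In that event, Lemma 3 shows that certified forms remain certified throughout Step 2(b). Each repetition therefore at least halves $|\mathcal U|$. Since $|\mathcal F|<2^\ell$, no abort occurs, and at least half of the weight is resolved. The expected resolved weight is thus at least $3/8$. $\square$

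### 3.3 Batch execution

**Lemma 5** *Let $a_1,\dots,a_n\in R^d$, a distribution $\pi$ on $X$, and $0<\theta\le1/2$ be given. In*

$$O\big(d^{1+\epsilon}n\log(1/\theta)\big)+|X|\,\theta^{-d^{O(1)}}$$

*operations, one can partition the indices into at most $\theta^{-d^{O(1)}}$ classes and list a set of resolved vectors $x\in X$ for each class. For each resolved $x$, the sign of $a_i^Tx$ is known and is the same throughout the class. For every $i$, the expected weight unresolved for its class is at most $\theta$.*

*Proof.* For each $a_i$, run $O(\log(1/\theta))$ trials, each with $\pi$ conditioned on the vectors that are still unresolved. Lemma 4 gives the bound on the expected weight.

The coefficients of all forms depend only on $X$, the random draws, and the outcomes of previous sign tests. For an individual vector $a$, we therefore store only its coordinates and the *values* of the forms at $a$. They are used in two kinds of steps.

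A *sign test* inspects one stored value, and we charge it 1. A *linear step* of size $N$ multiplies at most $N$ stored values by a matrix of order at most $N$. This matrix depends only on the draws and the previous outcomes. We charge such a step $N^{1+\gamma}$.

The values of the forms sampled at the start of a trial require one linear step of size $N_{\bar\nu}$. Step 1 has charge $O(N_0)$. At level $\nu$, formula (7) gives the values of all reduced entries from the values of the entries and the walls, in one linear step of size $O(N_\nu)$. The charge of a call therefore satisfies

$$T_\nu\le k\ell\,T_{\nu-1}+O(k\ell N_\nu^{1+\gamma}).$$

Since $N_\nu=k\ell N_{\nu-1}$, the charge of a trial is

$$O(k\ell N_{\bar\nu}^{1+\gamma})=O\big(d^{1+2\gamma}\log^{O(1)}d\big)=O(d^{1+\epsilon}).$$

Now run all the vectors together, keeping those with identical previous outcomes in one group. Make each random draw once for the whole group. This does not change the distribution of the run of any single vector. A sign test splits a group into at most three groups, at constant cost per vector. A linear step on a group of $M$ vectors is a single matrix product, which costs $O(N^{1+\gamma}M)+d^{O(1)}$ by (6).

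The groups form a ternary tree of depth $d^{O(1)}\log(1/\theta)$, with at most $\theta^{-d^{O(1)}}$ nodes. The work on coefficients and on $X$ is at most $d^{O(1)}|X|$ per node. All remaining work is bounded by a constant times the charges. The leaves are the required classes. $\square$

## 4 Decomposition of the subproblem

Lemma 5 controls an average over $X$. We now obtain a bound that holds for every $x$. A *cone* will mean the set of strictly positive combinations of a linearly independent set of generators.

**Theorem 6** *Let $a_1,\dots,a_n\in R^d$ and an integer $h\ge2$ be given. In an expected*

$$O(d^{1+\epsilon}n\log h)+h^{d^{O(1)}}$$

*operations, one can compute a partition of the indices into classes and a family of cones covering $R^d\setminus\{0\}$, both of size at most $h^{d^{O(1)}}$. Each class is marked as resolved or unresolved on each cone $\Gamma$, in such a way that:*

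*(a) if $C$ is resolved on $\Gamma$, the sign of $a_i^Tx$ has one recorded value for all $i\in C$ and $x\in\Gamma$;*

*(b) the classes unresolved on $\Gamma$ contain at most $n/h$ indices in total.*

*Proof.* We first construct the cones. Say that a vector $a$ *crosses* a cone if $a^Tx$ is positive at one generator and negative at another. Draw $N=c\,h^2d^4$ of the vectors $a_i$ independently and uniformly, where $c$ is a large integer constant. Append the $d$ coordinate vectors. For every $d-1$ linearly independent vectors in this list, put into $X$ the two vectors of unit $l_\infty$ norm that are orthogonal to them. Keep every cone that has its generators in $X$ and is crossed by no sample.

These cones cover $R^d\setminus\{0\}$. Indeed, the closure of the set of points with the same signs as $x\ne0$ on the list is a pointed polyhedral cone. Its extreme rays are represented in $X$, and Carathéodory's theorem places $x$ in one of our cones.

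A candidate cone is specified by at most $d^2$ positions in the list, together with signs. There are at most $(3(N+d))^{d^2}$ specifications. Conditioning on the samples in the specified positions, we see that some retained cone is crossed by more than $n/(2h)$ vectors with probability at most

$$(3(N+d))^{d^2}\Big(1-\frac1{2h}\Big)^{N-d^2}\le\frac14 .$$

Next we construct the classes. Put $\theta=1/(12hd)$ and $T=\lceil\theta^{-1}\log(4|X|)\rceil$. If $n<T$, use singleton classes and compute all signs on $X$ directly. Otherwise split the indices into $T$ batches of size at most $b=\lceil n/T\rceil$.

Start with weights $w(x)=1$ on $X$. For batch $t$, apply Lemma 5 with $\pi$ proportional to $w$. Let $b\,p_t(x)$ be the number of indices of this batch for which $x$ is unresolved, and multiply $w(x)$ by $1+p_t(x)$.

Conditionally on the past, the total weight grows in expectation by a factor of at most $1+\theta$. With probability at least $3/4$, its final value is at most $4|X|e^{\theta T}$. Since $2^p\le1+p$ on $[0,1]$, every $x\in X$ then satisfies

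$$\sum_tp_t(x)\le\log(4|X|)+\theta T\log e\le3\theta T .$$

So $x$ is unresolved for at most $3\theta Tb\le n/(2hd)$ indices.

Mark a class as resolved on $\Gamma$ if all generators of $\Gamma$ are resolved for it and their signs do not include both $+$ and $-$. Then (a) holds. With probability at least $1/2$, the number of unresolved indices on every cone is at most

$$d\cdot\frac n{2hd}+\frac n{2h}=\frac nh .$$

We check this from the class sizes and repeat the construction if it fails. Lemma 5, used with $\epsilon/2$ to absorb a factor $\log d$, gives the cost. $\square$

Apply Theorem 6, with $d=r+1$, to the coefficient vectors of the $2n$ functions (5). Put two variables in the same class if their lower-bound vectors share a class and so do their upper-bound vectors. Such a class is resolved on a cone if both underlying classes are.

The *cells* $Z=\{z:(z,1)\in\Gamma\}$ cover $R^r$. Let $K=h^{r^{O(1)}}$ bound the numbers of classes and cells. Let $E(Z)$ be the union of the classes unresolved on $Z$. Then $|E(Z)|\le2n/h$.

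We also compute a core of every class. For a set $\mathcal R$ of cells, the *reduced instance* retains the variables in $\bigcup_{Z\in\mathcal R}E(Z)$ and replaces every other class by its core. The matrix $W$ is unchanged.

**Lemma 7** *The reduced instance has at most $2n|\mathcal R|/h+16r^2K$ variables. It has the same matrix $G$ as the original instance, and its Hessian is positive definite. On every cell of $\mathcal R$, each replaced class makes the same contribution to $\varphi$ as its core.*

*Proof.* Cores preserve $G$, so Lemma 1(b) gives positive definiteness. On a cell where $C$ is resolved, $\varphi_C(z)$ is given by one of the three expressions

$$\sum_{i\in C}l_iv_i,\qquad\sum_{i\in C}u_iv_i,\qquad-\sum_{i\in C}g_iv_i/\delta_i-G_Cz .$$

The same case applies to the core, because it is a weighted subset of $C$. Each expression depends only on the sum of moments. $\square$

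## 5 Algorithm

It remains to find a cell containing $z^*$. Let $Z$ be a cell, let $E=E(Z)$, and let $\bar E$ be the complement of $E$. We say that $Z$ *survives* a point $y\in R^r$ if there exist $z\in Z$ and $p\in R^r$ such that

$$z=W\big(\varphi_{\bar E}(z)+\varphi_E(y)+G_Ep\big),\qquad p^TG_E(p+z-y)\le0 .\tag{10}$$

On $Z$, the function $\varphi_{\bar E}$ is affine and known. Once the class sums $\varphi_C(y)$ are available, (10) is a system whose size depends only on $r$.

---

**Algorithm 1** Computation of $z^*$

**Require:** an instance of (1), a threshold $n_0$, and integers $h$ and $t$ depending on $n$ and $r$.

1. If $n\le n_0$, use enumeration and return.
2. Compute the classes, cells and cores. Let $\mathcal A$ be the set of all cells.
3. Draw a set $\mathcal R$ of cells by $t$ independent uniform choices from $\mathcal A$.
4. Recursively find the fixed point $y$ of the reduced instance for $\mathcal R$.
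5. Compute $\varphi_C(y)$ for all classes. If $y=W\varphi(y)$, return $y$.
6. Delete from $\mathcal A$ the cells that do not survive $y$, and go to Step 3.

---

**Lemma 8** *A cell containing $z^*$ survives every $y$. If a cell of $\mathcal R$ survives the point $y$ found in Step 4, then $y=z^*$.*

*Proof.* The first assertion is Lemma 1(c) with $z=z^*$.

For the second, let $z,p$ satisfy (10) for $Z\in\mathcal R$. Mark the data of the reduced instance with tildes. Define a vector $\sigma$ on its variables by

$$\sigma_i=v_i^Tp/\delta_i\quad(i\in E),\qquad\sigma_i=s_i(z)-s_i(y)\quad\text{otherwise}.$$

By Lemma 7, the variables of the reduced instance outside $E$ contribute $\varphi_{\bar E}(z)$ at $z$. Subtracting $y=W\tilde\varphi(y)$ from the equation in (10) gives

$$z-y=W\tilde V^T\sigma .$$

Add the inequality in (10) to the inequalities (4) for the variables outside $E$. This yields

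$$\sigma^T\tilde D\sigma\le-(\tilde V^T\sigma)^T(z-y)=-\sigma^T\tilde VW\tilde V^T\sigma .$$

Thus $\sigma^T\tilde B\sigma\le0$. Since $\tilde B\succ0$, we have $\sigma=0$, and so $y=z\in Z$. Therefore $\varphi(y)=\tilde\varphi(y)$, and $y=z^*$. $\square$

## 6 Complexity analysis

We use two facts from real algebraic geometry.

First, consider an existential formula with $O(r)$ free and quantified variables and $O(r)$ polynomial conditions of degree at most two. It is equivalent to a quantifier-free formula involving $2^{r^{O(1)}}$ polynomials of degree $2^{r^{O(1)}}$. For given values of the free variables, it can be decided in $2^{r^{O(1)}}$ real operations [23].

Second, $S$ polynomials of degree at most $e$ in $r$ variables have at most $(O(Se))^r$ sign patterns [22].

**Theorem 9** *Fix $\epsilon>0$. If the matrix $B$ in (2) is positive definite, then (1) can be solved exactly by a randomized algorithm whose expected number of operations is bounded by (3).*

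*Proof.* We obtain the factors $\log\log n$ and $r$ by two recursive algorithms, and use the better one. Recovering $s(z^*)$ at the end costs $O(rn)$.

Both algorithms use enumeration for $n\le n_0=2^{r^{c_0}}$, at a cost of at most $\beta=2^{r^{O(1)}}$. We choose $c_0$ so large that every term of the form $h^{r^{O(1)}}$ below is at most $\sqrt n$ when $n>n_0$.

Suppose that, for $n>n_0$, an algorithm spends an expected $A(n)n$ operations outside recursive calls, where $A$ is nondecreasing. Suppose that it makes in expectation at most $J$ calls, each with at most $n'$ variables, where

$$Jn'\le n/2,\qquad J\sqrt{n'}\le\sqrt n .\tag{11}$$

By induction, its expected cost is at most

$$2A(n)n+\beta\sqrt n\ \le\ 2A(n)n+n+\beta^2 .\tag{12}$$

*Part I: the factor $\log\log n$.* We analyze Algorithm 1. First we count the possible sets of cells that survive a point $y$.

On each sign pattern of (5), all functions $\varphi_E(y)$ are affine. On that pattern, survival of a given cell is an existential formula of the kind described above. There are at most $K\le n$ cells. So the number of possible sets is at most

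$$(4n+1)^r\big(n\,2^{r^{O(1)}}\big)^r\le2^{t-1},\qquad t=\lceil r^{c_1}\log n\rceil,$$

for an absolute constant $c_1$. Use this $t$, and put $h=t\lceil r\log n\rceil^4$.

With probability at least $1/2$, the sample $\mathcal R$ meets every one of these sets that contains more than half of $\mathcal A$. If the algorithm does not stop in Step 5, then no sampled cell survives, by Lemma 8. Thus, with conditional probability at least $1/2$, a round either stops or halves $\mathcal A$. By Lemma 8, $\mathcal A$ never becomes empty. The expected number of rounds is therefore at most $2(\log K+1)\le J=2\log n$.

By Lemma 7, the reduced instances have at most

$$n'=\frac{3n}{(r\log n)^4}$$

variables, so (11) holds.

Step 2 costs $O(r^{1+\epsilon}n\log h)$, and $\log h=O(\log\log n)$ for $n>n_0$. In Step 5, we find a cell containing $y$ by scanning all the original cells. We sum its unresolved classes directly and use cores for the others. Including the formation of the reduced instance and all tests (10), a round costs

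$$O(rn')+h^{r^{O(1)}}\tag{13}$$

outside its recursive call. Hence (12) applies with $A(n)=O(r^{1+\epsilon}\log\log n)$.

*Part II: the factor $r$.* Here we combine the decomposition with a nested search in the manner of [19].

We may assume $G\succ0$. Otherwise, compute $G$ using (6), select a maximal independent set $V_\dagger$ of columns, write $V=V_\dagger S$, and replace $W$ by $SWS^T$. We keep $r$ as an upper bound on the number of columns.

Put $H=G^{-1}$ and $\Lambda=H+W$. By Lemma 1(b), $\Lambda\succ0$. Define

$$M(z)=(H+\Lambda)^{-1}\big(z-W\varphi(z)\big).$$

For two points $y$ and $z$, let $b=\varphi(y)-\varphi(z)$ and $e=z-y-Hb$. Lemma 1(c) gives $e^Tb\ge0$. Moreover,

$$\begin{aligned}(z-y)^T\big(M(z)-M(y)\big)&=(e+Hb)^T(H+\Lambda)^{-1}(e+\Lambda b)\\&=e^T(H+\Lambda)^{-1}e+e^Tb+b^T(H^{-1}+\Lambda^{-1})^{-1}b .\end{aligned}$$

Thus the continuous map $M$ is strongly monotone. Every affine subspace $F$ therefore contains a unique point $y_F$ at which $M(y_F)$ is orthogonal to the directions of $F$. For the whole space, this point is $z^*$.

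Our recursive task is to compute $y_F$ and $M(y_F)$. Enumeration solves small instances of this task as well. Indeed, each affine piece of $M$ is strongly monotone by the same calculation, and so it supplies one candidate.

For a large instance, compute the decomposition once. The sign of an affine function at the unknown point $y_F$ can be found as follows. If the function is constant on $F$, evaluate it. Otherwise let $F'$ be its zero set in $F$, and compute $y'=y_{F'}$ with the same decomposition. If $M(y')$ is orthogonal to $F$, then $y_F=y'$. If not, monotonicity gives

$$M(y')^T(y_F-y')<0.$$

Since $M(y')$ is orthogonal to $F'$, this identifies the side of $F'$ that contains $y_F$.

Each cell is described by at most $r+1$ affine sign conditions. Apply the trials of Section 3 to the single vector $(y_F,1)$, with $\pi$ uniform on those conditions that are still unresolved. The scaling factor $\|(y_F,1)\|_\infty$ is identified as a signed coordinate by $O(r)$ sign tests. After that, we carry out linear steps symbolically, and each sign test asks for the sign of a known affine function at $y_F$. By Lemma 4, all conditions are resolved after an expected $O(\log(rK))$ trials. So an expected $Q=r^{O(1)}\log h$ tests find a cell $Z\ni y_F$.

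The reduced instance for $\{Z\}$ has the same $G$, and its map $M$ agrees with the original one on $Z$. By uniqueness, a recursive call on this instance and on $F$ returns $y_F$ and $M(y_F)$.

If $\dim F=j$, the expected number of calls on reduced instances satisfies $J_j\le1+QJ_{j-1}$, with $J_0=1$. It is therefore at most $J=(Q+1)^r$. Choose $h=r^{c_2r}$, with the integer constant $c_2$ so large that $J\le\sqrt h/4$. Lemma 7 allows $n'=3n/h$, and (11) holds.

Outside the decomposition and the recursive calls, the expected work is $O(Jrn')+h^{r^{O(1)}}=O(rn)$. Thus (12) applies with $A(n)=O(r^{2+\epsilon}\log r)$. Replacing $\epsilon$ by $\epsilon/2$ removes the logarithm. $\square$

## 7 Consequences for L-BFGS

The L-BFGS matrix is positive definite when its initial matrix is positive definite and all stored pairs have positive curvature. With a diagonal initial matrix, Theorem 9 applies with $r=2m$, both to the $l_\infty$ trust region and to its intersection with simple bounds.

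A useful feature of the methods in [3] is that, after a rejected step, the dominant cost of a new trial step is a single product with $V$. The same holds in the $l_\infty$ norm.

**Corollary 10** *Let $B\succ0$ have the form (2). After preprocessing $B$ and $g$ in an expected $O(r^{1+\epsilon}n\log\log n)+2^{r^{O(1)}}$ operations, the exact minimizer of $q$ subject to $\|s\|_\infty\le\Delta$ can be computed for any $\Delta>0$ with one product $Vz$ and an expected $O(n)+2^{r^{O(1)}}$ further operations.*

*Proof.* For $n\le n_0$, use enumeration. Otherwise apply Theorem 6 to the vectors $(v_i,g_i,\pm\delta_i)\in R^{r+2}$, with $h$ as in Part I of the preceding proof. Compute cores for $\Delta=1$. They are cores for every $\Delta$, since $u_i=-l_i=\Delta$.

For a given radius, use the cells $\{z:(z,1,\Delta)\in\Gamma\}$ and run Steps 3–6 of Algorithm 1. By (12) and (13), these steps cost in expectation

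$$O(Jr^{1+\epsilon}n'\log\log n)+O(J\sqrt n)+J\beta\sqrt{n'}=O(n)+2^{r^{O(1)}} .$$

The step is recovered from $Vz^*$ in $O(n)$ operations. $\square$

## 8 Linear programming, an improved version of Clarkson's algorithm

The term $d^2n$ in Clarkson's bound comes from $O(d)$ searches for violated constraints, each of cost $dn$. Theorem 6 makes these searches cheaper.

**Theorem 11** *Fix $\epsilon>0$. A linear program with $d$ variables and $n$ inequality constraints can be solved exactly in an expected $O(d^{1+\epsilon}n)+2^{d^{O(1)}}$ operations.*

*Proof.* Write the constraints as $a_i^Tx\le b_i$. As usual, add a symbolically large bounding box and break ties lexicographically, so that every feasible subsystem has a unique optimum. An infeasible subsystem ends the computation. We use three facts from [9, 13].

1. A program with $N$ constraints can be solved in an expected $O(d^2N)+2^{d^{O(1)}}$ operations.
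2. Let $S$ be a fixed set of constraints, and let $R$ be a uniformly random set of $N$ constraints. The optimum of $R\cup S$ violates at most $(d+1)n/N$ constraints in expectation, where the count is zero if the subsystem is infeasible.
3. Every nonempty set of violated constraints obtained in this way contains a member of a fixed basis of the whole program. This basis has at most $d+1$ members.

Start with $S$ empty and $N=\lceil n/d^3\rceil$. In each round, draw $R$ and solve the program for $R\cup S$. Stop if no constraint is violated. If at most $2(d+1)d^3$ are violated, add them to $S$. By facts 2 and 3, there are $O(d)$ rounds in expectation, and $|S|=O(d^5)$. By fact 1, the subprograms together cost $O(n)+2^{d^{O(1)}}$ in expectation.

Before the first round, apply Theorem 6 to the vectors $(a_i,-b_i)$, with $h=d$. Given an optimum $x$, find a cone containing $(x,1)$. If $x$ depends on the symbolic bound, choose a cone that contains this vector for all sufficiently large values of the bound. Each resolved class is either entirely violated or entirely satisfied. At most $n/d$ other constraints have to be evaluated.

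A search therefore costs $O(n)+2^{d^{O(1)}}$, and all searches together cost $O(dn)+2^{d^{O(1)}}$ in expectation. Theorem 6, used with $\epsilon/2$, bounds the preprocessing. $\square$

## 9 Conclusions

We have shown that a positive definite limited memory model can be minimized exactly over a box with a leading cost within a factor $O(r^\epsilon\min\{r,\log\log n\})$ of the input size. No assumption on conditioning or nondegeneracy is needed. The partition of the variables takes over the role of the eigenvalue decomposition in [3]: it is computed once per model and can be reused for every radius. For linear programming in few variables, the leading term is within a factor $O(d^\epsilon)$ of the input size.

The additive term and the use of fast matrix multiplication make these complexity results rather than practical solvers, and we report no experiments. With ordinary matrix multiplication, the same proofs apply with the exponents of $r$ and $d$ in the leading terms increased by one.

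Three questions remain open. We do not know whether the factor $\min\{r,\log\log n\}$ can be removed, or whether the additive term can be made subexponential. Indefinite models, such as those produced by limited memory SR1 updates, are not covered, because the uniqueness of $z^*$ and Lemma 8 both require $B\succ0$.

## References

[1] Becker, S., Fadili, J., Ochs, P.: On quasi-Newton forward-backward splitting: proximal calculus and convergence. SIAM J. Optim. **29**, 2445–2481 (2019)

[2] van den Brand, J., Lee, Y.T., Sidford, A., Song, Z.: Solving tall dense linear programs in nearly linear time. In: Proc. 52nd ACM Symposium on Theory of Computing (2020)

[3] Burdakov, O., Gong, L., Zikrin, S., Yuan, Y.: On efficiently combining limited-memory and trust-region techniques. Math. Program. Comput. **9**, 101–134 (2017)

[4] Byrd, R.H., Lu, P., Nocedal, J., Zhu, C.: A limited memory algorithm for bound constrained optimization. SIAM J. Sci. Comput. **16**, 1190–1208 (1995)

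[5] Byrd, R.H., Nocedal, J., Schnabel, R.B.: Representations of quasi-Newton matrices and their use in limited memory methods. Math. Program. **63**, 129–156 (1994)

[6] Chan, T.M.: An optimal randomized algorithm for maximum Tukey depth. In: Proc. 15th ACM-SIAM Symposium on Discrete Algorithms (2004)

[7] Chan, T.M.: Improved deterministic algorithms for linear programming in low dimensions. ACM Trans. Algorithms **14**(3) (2018)

[8] Clarkson, K.L.: New applications of random sampling in computational geometry. Discrete Comput. Geom. **2**, 195–222 (1987)

[9] Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM **42**, 488–499 (1995)

[10] Conn, A.R., Gould, N.I.M., Toint, P.L.: Trust-Region Methods. SIAM, Philadelphia (2000)

[11] vom Dahl, S., De Marchi, A., Kanzow, C.: Proximal limited-memory quasi-Newton methods for nonsmooth nonconvex optimization. arXiv:2605.11627 (2026)

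[12] Ezra, E., Har-Peled, S., Kaplan, H., Sharir, M.: Decomposing arrangements of hyperplanes: VC-dimension, combinatorial dimension, and point location. Discrete Comput. Geom. **64**, 109–173 (2020)

[13] Gärtner, B., Welzl, E.: A simple sampling lemma: analysis and applications in geometric optimization. Discrete Comput. Geom. **25**, 569–590 (2001)

[14] Gu, Y., Song, Z., Zhang, L.: Faster algorithms for structured linear and kernel support vector machines. arXiv:2307.07735

[15] Littlestone, N., Warmuth, M.K.: Relating data compression and learnability. Tech. rep., University of California, Santa Cruz (1986)

[16] Lotti, G., Romani, F.: On the asymptotic complexity of rectangular matrix multiplication. Theoret. Comput. Sci. **23**, 171–185 (1983)

[17] Maalouf, A., Jubran, I., Feldman, D.: Fast and accurate least-mean-squares solvers. In: Advances in Neural Information Processing Systems 32 (2019)

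[18] Matoušek, J.: Efficient partition trees. Discrete Comput. Geom. **8**, 315–334 (1992)

[19] Megiddo, N.: Linear programming in linear time when the dimension is fixed. J. ACM **31**, 114–127 (1984)

[20] Megiddo, N., Tamir, A.: Linear time algorithms for some separable quadratic programming problems. Oper. Res. Lett. **13**, 203–211 (1993)

[21] Meiser, S.: Point location in arrangements of hyperplanes. Inform. and Comput. **106**, 286–303 (1993)

[22] Pollack, R., Roy, M.-F.: On the number of cells defined by a set of polynomials. C. R. Acad. Sci. Paris Sér. I **316**, 573–577 (1993)

[23] Renegar, J.: On the computational complexity and geometry of the first-order theory of the reals, Parts I–III. J. Symbolic Comput. **13**, 255–352 (1992)
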